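# The Limits of Progressive Learning with Proper Partial Labels

Claude

*Autonomous unpublished manuscript*

**Keywords:** Weakly-supervised learning, partial-label learning, progressive identification, inconsistency

## Abstract

Wu, Lv and Sugiyama (2021) showed that, under *proper* partial labels, the classification risk can be rewritten with label confidences computed from the class posterior. Their error bound assumes that the posterior is known, whereas their algorithm substitutes the output of the model being trained. In this paper, we determine how far the guarantee extends to the algorithm when a linear softmax model is correctly specified. We first prove that cross-entropy is the only smooth, nondegenerate proper loss for which the true model is always locally stable. We then show that cross-entropy fails globally: for every identifiable instance-independent generation model other than full supervision, there is a problem with Bayes error at most $\varepsilon$ on which training ends with error at least $1-\varepsilon$. Finally, we locate the onset of failure. If labels are exact with probability at least $1-\beta$ and all posterior probabilities are at least $e^{-B}$, then as $\beta\to0$ consistency is lost at
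$$\beta B=\log\tfrac1\beta+2\log\log\tfrac1\beta+2+o(1).$$

## 1 Introduction

In *partial-label learning* (PL), a training instance comes with a set of classes that contains its label. A standard approach weights the candidates by the current predictions of the model, takes a gradient step on the weighted loss, and repeats.

The theory of this approach has advanced by weakening the assumptions on the candidate sets. Lv et al. (2020) introduced it as *progressive identification* (PRODEN). Feng et al. (2020b) derived it from an unbiased risk estimator for uniformly drawn sets. Wu et al. (2021) extended the derivation to all proper generation models, which may be unknown and may depend on the instance. They presented the resulting *proper partial-label learning* (PPL) algorithm as usable with a wide range of models, losses and optimizers.

The estimation error bound of Wu et al. concerns weights computed from the true posterior. The natural improvement would be a guarantee for the weights that the algorithm actually uses. We study this question in a favorable setting: the model is linear and correctly specified, the posterior is identifiable at every instance, and the sample is arbitrarily large. Our contributions are as follows:

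- We characterize the losses for which the true model is always locally stable. Only cross-entropy qualifies. For every other regular loss, there is an instability that neither preconditioning nor less frequent confidence updates can remove (Theorem 1).
- We characterize the instance-independent generation models for which PPL with cross-entropy is always consistent. Among identifiable models, only full supervision qualifies. Under every other one, the error can be arbitrarily close to one. Over the whole proper family, the same failure occurs for every regular loss (Theorem 2).
- We find the sharp threshold for consistency when most labels are exact (Theorem 3). We also prove an estimation error bound that does not use the true posterior and whose range matches the threshold to leading order (Theorem 4).

These results do not contradict the theorems of Wu et al. They show when the true posterior can be removed from them.

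## 2 Preliminaries

In this section, we fix the model and the algorithm, and then discuss earlier work.

### 2.1 Linear Multi-class Classification

Let $\mathcal Y=\{1,\dots,K\}$ with $K\ge3$, and let $\sigma$ be the softmax function. Since $\sigma$ ignores common shifts, we take scores in $\mathbb V=\{f\in\mathbb R^K:\sum_jf_j=0\}$. A linear model is a linear map $W:\mathbb R^d\to\mathbb V$, and it predicts $\arg\max_j(Wx)_j$. Its *error* is its misclassification probability.

**Definition 1.** A loss $\mathcal L:\mathbb V\times\mathcal Y\to\mathbb R$ is *regular* if it is $C^2$ in its first argument and, for every $a\in\mathbb V$, the function $f\mapsto\sum_y\sigma_y(a)\mathcal L(f,y)$ has zero gradient and a positive definite Hessian $H(a)$ at $f=a$.

The gradient condition is needed for the softmax output to estimate the posterior even from ordinary labels. The cross-entropy $-\log\sigma_y(f)$ and the squared loss $\|\sigma(f)-e_y\|^2$ are regular.

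### 2.2 Proper Partial-Label Learning

Let $\mathcal S$ consist of the subsets of $\mathcal Y$ other than $\emptyset$ and $\mathcal Y$. Write $v(s)=\sum_{j\in s}v_j$. Let $\bar{\mathbf 1}_s$ and $\bar e_j$ be the orthogonal projections onto $\mathbb V$ of the indicators of $s$ and $\{j\}$.

A *mechanism* is a function $C:\mathcal S\to[0,1]$ with $\sum_{s\ni y}C(s)=1$ for every $y$. Partial labels are *proper* if
$$p(s\mid x,y)=C(x,s)\mathbf 1\{y\in s\},$$
where each $C(x,\cdot)$ is a mechanism. We call a mechanism *identifiable* if $\{\bar{\mathbf 1}_s:C(s)>0\}$ spans $\mathbb V$. Equivalently, the law of $s$ determines the law of $y$. Full supervision, which gives weight one to each singleton, is denoted by $C^{\rm id}$.

A *linear problem* is a distribution of $(x,y,s)$ with the following properties:

- $\|x\|\le1$, and the support of $x$ spans $\mathbb R^d$.
- $p(y\mid x)=\sigma_y(W^*x)$ for some $W^*$.
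- The partial labels are proper, and $C(x,\cdot)$ is identifiable for every $x$.

Given $n$ independent examples $(x_i,s_i)$, each epoch of PPL partitions the sample into mini-batches. On a batch $\mathcal B$, it performs
$$M\leftarrow\gamma M+\frac hn\sum_{i\in\mathcal B}\sum_{j\in s_i}\frac{\hat q_{ij}}{\hat q_i(s_i)}\nabla\mathcal L(Wx_i,j)\,x_i^\top,\qquad W\leftarrow W-M.$$
Here $M$ starts at zero, $\gamma\in[0,1)$ is a fixed momentum, and $h>0$ is the total step size of an epoch. The vector $\hat q_i$ is $\sigma(W'x_i)$ for an iterate $W'$ of the current or previous epoch. In the first epoch it may also be uniform.

The corresponding population field is
$$F(W)=\mathbb E\Big[\sum_{j\in s}\frac{q_j}{q(s)}\nabla\mathcal L(Wx,j)\,x^\top\Big],\qquad q=\sigma(Wx).$$
Properness gives $F(W^*)=0$ for every regular loss.

**Definition 2.** PPL *settles in* a set $\mathcal N$ if there is $h_0>0$ such that the following holds with probability tending to one as $n\to\infty$: in every run with $h\le h_0$ and $\|W_0\|_F\le1$, all sufficiently late iterates lie in $\mathcal N$. PPL is *consistent* if it settles in every neighborhood of $W^*$.

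### 2.3 Related Work

**Guarantees for Progressive Identification.** Lv et al. (2020) analyze global minimizers of a minimal-loss risk for deterministic labels. Feng et al. (2020b) and Wu et al. (2021) analyze global minimizers of a risk with true confidences. Feng et al. also treat global maximizers of the partial-label likelihood. These results do not describe the limit of training. Closest to our question, Zombori et al. (2023) prove that likelihood training of softmax regression on a single partially labeled example concentrates on the initially most probable candidates. In that setting the data do not determine the label, whereas in ours they determine the whole posterior.

**Likelihood and EM.** Properness is the *coarsening at random* condition of Heitjan and Rubin (1991). With cross-entropy, $F$ is the gradient of the negative partial-label log-likelihood, by the identity underlying the EM algorithm (Dempster et al., 1977; Jin and Ghahramani, 2002). Fotakis et al. (2021) note that this likelihood is not concave, and give a different, efficient algorithm for instance-independent random partitions. Bad population optima are known for Gaussian mixtures (Jin et al., 2016).

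**Related Techniques.** Our local instability is analogous to the divergence of temporal-difference learning under a mismatched weighting (Baird, 1995; Tsitsiklis and Van Roy, 1997). Counterexamples built from points with very different norms and masses go back to Auer et al. (1996) and Long and Servedio (2010). Our positive results use the correlation of the update with $W-W^*$, as do Kakade et al. (2011). The logarithmic score has a classical characterization by locality (Bernardo, 1979). We know of no earlier characterization by stability, and of no earlier versions of Theorems 2 and 3.

## 3 Main Results

In this section, we examine the loss, the generation model, and the amount of ambiguity in turn. All proofs are in Appendix A.

### 3.1 The Choice of Loss

Local stability of the true model is governed by the Jacobian $J=DF(W^*)$.

**Theorem 1.** *Let $\mathcal L$ be regular.*

*(a) If $\mathcal L(f,y)=-\lambda\log\sigma_y(f)+\kappa_y$ for constants $\lambda>0$ and $\kappa_y$, then $J$ is symmetric and positive definite for every linear problem.*

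*(b) Otherwise, there is a finitely supported linear problem with $d=2(K-1)$ and $\det J<0$.*

The sign of the determinant survives positive definite preconditioning, so one problem defeats many optimizers at once.

**Corollary 1.** *Consider the problem in Theorem 1(b).*

*(a) For every symmetric positive definite operator $P$, the flow $\dot W=-PF(W)$ converges to $W^*$ only from a Lebesgue-null set of initial points.*

*(b) For every $k\ge1$, the point $W^*$ is linearly unstable for the population iteration that takes $k$ small gradient steps between confidence updates. The same holds for the EM-type iteration that moves to the nearby local minimizer of the weighted risk.*

### 3.2 The Choice of Generation Model

Theorem 1 leaves cross-entropy as the only candidate for a general guarantee. The next theorem rules it out.

**Theorem 2.** *Let $\varepsilon\in(0,1)$. In each of the following cases, there is a finitely supported linear problem with $d=2(K-1)$ and Bayes error at most $\varepsilon$ on which PPL settles in the set of classifiers with error at least $1-\varepsilon$.*

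*(a) The loss is cross-entropy, and $C(x,\cdot)=C$ for all $x$, where $C\ne C^{\rm id}$ is any prescribed identifiable mechanism.*

*(b) The loss is any prescribed regular loss, and the mechanism may depend on $x$.*

In (a), the failure is caused by estimating the confidences. With true confidences or ordinary labels, the field is $\mathbb E[(\sigma(Wx)-\sigma(W^*x))x^\top]$. This field correlates positively with $W-W^*$, so training is consistent on the same problem.

The construction exploits instances with true label $i$ at which the model ranks two wrong classes as $l\succ j\succ i$. A candidate set containing $i$ and $j$ but not $l$ then *raises* the score of $j$. Such a set occurs under every mechanism other than $C^{\rm id}$, and its effect can cancel the useful gradient.

### 3.3 The Threshold for Consistency

Theorem 2(a) applies even when almost all labels are exact, but it uses very small posterior probabilities. We now determine how small they must be. Let $\mathcal P(\beta,B)$ be the class of linear problems with
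$$C(x,\{y\})\ge1-\beta,\qquad p(y\mid x)\ge e^{-B}\qquad\text{for all }x,y.$$
Put $L=\log(1/\beta)$.

**Theorem 3.** *Fix $K\ge3$ and $\varepsilon>0$, and use cross-entropy. For all sufficiently small $\beta$, the following hold.*

*(a) If $\beta B\le L+2\log L+2-\varepsilon$, then PPL is consistent on every problem in $\mathcal P(\beta,B)$.*

*(b) If $\beta B\ge L+2\log L+2+\varepsilon$, then there are a problem in $\mathcal P(\beta,B)$ and $\Delta>0$ such that PPL settles in the set of classifiers whose error exceeds the Bayes error by at least $\Delta$.*

The same calculation gives a non-asymptotic bound for the cross-entropy risk $R$.

**Theorem 4.** *Let $\beta\in(0,1)$ and suppose $\omega:=1-\beta-\beta B/L>0$. Consider a problem in $\mathcal P(\beta,B)$ with $\|W^*\|_F\le\Gamma$. Run one epoch from $W_0=0$ with batches of size one, no momentum, confidences from the current iterate, and step $h/n=\Gamma/\sqrt{2n}$. Then the average $\widehat W$ of $W_0,\dots,W_{n-1}$ satisfies*
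$$\mathbb E R(\widehat W)-R(W^*)\le\frac\Gamma\omega\sqrt{\frac2n}.$$

## 4 Examples

In this section, we specialize the results to the generation models unified by Wu et al.

**Cross-Entropy.** In learning with complementary labels (CL; Ishida et al., 2017), $C$ is constant on sets of size $K-1$ and zero elsewhere. In learning with multiple complementary labels (MCL; Feng et al., 2020a), $C(s)$ depends only on $|s|$. In provably consistent PL (PCPL; Feng et al., 2020b), $C$ is constant on $\mathcal S$.

All these mechanisms are identifiable. Theorem 2(a) therefore covers CL, PCPL and every MCL model other than full supervision, including the skewed models in the experiments of Wu et al. It also covers gradient training of the partial-label likelihood, which is PPL with current confidences.

**Squared Loss.** Theorem 1(b) uses instance-dependent mechanisms. For the squared loss, the standard mechanisms already suffice.

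**Proposition 1.** *Use the squared loss, with either CL and $K\ge3$, or PCPL and $K\ge10$. There is a linear problem on which $W^*$ is a linearly unstable equilibrium of $\dot W=-F(W)$.*

## Conclusions

Properness makes the true model an equilibrium of progressive training for every regular loss. We showed that only cross-entropy always makes this equilibrium stable, and that even then any ambiguity in the labels can prevent training from reaching it. When labels are mostly exact, we found the sharp boundary of consistency.

Our counterexamples are worst-case distributions with widely varying masses and norms. Theorems 2 and 3 assume a small total step per epoch. Whether similar failures occur for Gaussian features or deep models remains open.

# Appendix

## A Proofs

### A.1 Auxiliary Lemmas

For $q=\sigma(f)$, let $q_{|s}$ be $q$ conditioned on $s$, and let $\Sigma(f)=\operatorname{diag}(q)-qq^\top$. We regard $\Sigma(f)$ and $H(f)$ as positive definite operators on $\mathbb V$. Put $H_0=H(0)$, and note that $\Sigma(0)=I/K$.

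We repeatedly use the following fact: an operator on $\mathbb V$ that has every $\bar e_j$ as an eigenvector is scalar. This holds because, up to scaling, $\sum_j\bar e_j=0$ is the only linear relation among these vectors.

At an instance with posterior $\eta$ and mechanism $C$, the set $s$ has probability $C(s)\eta(s)$. Hence $F(W)=\mathbb E[g(Wx;\eta,C)x^\top]$, where
$$g(f;\eta,C)=\sum_j\bar r_j\nabla\mathcal L(f,j),\qquad \bar r=\sum_sC(s)\eta(s)q_{|s}.$$
The function $g$ is $C^1$ in $f$ and linear in each of $\eta$ and $C$. We write $Dg$ for its derivative in $f$.

**Lemma 1.** *For a regular loss,*
$$g(f;\eta,C)=H(f)\Sigma(f)^{-1}(q-\bar r)=H(f)\sum_sC(s)\Big(1-\frac{\eta(s)}{q(s)}\Big)\bar{\mathbf 1}_s.\tag{1}$$
*If $\eta=\sigma(a)$, then $g(a;\eta,C)=0$ and*
$$Dg(a;\eta,C)=H(a)\Big(\sum_s\frac{C(s)}{\eta(s)}\bar{\mathbf 1}_s\bar{\mathbf 1}_s^\top\Big)\Sigma(a).\tag{2}$$

*Proof.* Differentiating the identity $\sum_y\sigma_y(f)\nabla\mathcal L(f,y)=0$ gives $\sum_yw_y\nabla\mathcal L(f,y)=-H\Sigma^{-1}w$ for $w\in\mathbb V$. Taking $w=\bar r-q$ gives the first equality in (1).

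Next, $\sum_sC(s)q(s)q_{|s}=q$ and $\sum_sC(s)(q(s)-\eta(s))=0$. Therefore
$$q-\bar r=\sum_sC(s)(q(s)-\eta(s))(q_{|s}-q).$$
The second equality follows from $q_{|s}-q=\Sigma\bar{\mathbf 1}_s/q(s)$. The last sum in (1) vanishes at $f=a$, and $H$ is continuous, so differentiating that sum gives (2). ∎

Let $C^j$ be the mechanism with weight one on $\{j\}$ and on its complement. Lemma 1 gives
$$g(f;\eta,C^j)=\frac{q_j-\eta_j}{q_j(1-q_j)}H(f)\bar e_j,\qquad T_j(a):=Dg(a;\sigma(a),C^j)=\frac{H(a)\bar e_j\bar e_j^\top\Sigma(a)}{\sigma_j(a)(1-\sigma_j(a))}.\tag{3}$$

The next lemma passes from the population field to the algorithm.

**Lemma 2.** *Equip the parameter space with any inner product, with norm $|\cdot|$. Let $0<\kappa<r$, and suppose*
$$\langle W-\bar W,F(W)\rangle>0\quad\text{whenever }\kappa\le|W-\bar W|\le r.\tag{4}$$
*If $\{\|W\|_F\le1\}\subset\{|W-\bar W|<r\}$, then PPL settles in $\{|W-\bar W|\le2\kappa\}$.*

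*Proof.* Let $F_n$ be the empirical version of $F$. By compactness and the uniform law of large numbers, there is $\xi>0$ such that, with probability tending to one, $\langle W-\bar W,F_n(W)\rangle\ge\xi$ on the shell in (4). Assume this event.

On the ball of radius $2r$ about $\bar W$, the per-example gradients are bounded. They are also Lipschitz, both in the current iterate and in the iterate that supplies the confidences. While the run stays in this ball, $M$ and the total movement in an epoch are $O(h)$, uniformly in $n$ and in the batches.

Put $Z=W-\frac\gamma{1-\gamma}M$. Each batch subtracts its gradient term, divided by $1-\gamma$, from $Z$. The values at the ends of epochs $t\ge1$ therefore satisfy
$$Z_{t+1}=Z_t-\frac h{1-\gamma}F_n(Z_t)+O(h^2).$$

For small $h$, we have $|Z_1-\bar W|<r$. If $Z_t$ is in the shell, then $|Z_t-\bar W|^2$ decreases by at least $h\xi$ in the next epoch. If $|Z_t-\bar W|<\kappa$, then $|Z_{t+1}-\bar W|\le\kappa+O(h)$. By induction, the run never leaves the ball of radius $2r$, and all late iterates are within $\kappa+O(h)\le2\kappa$ of $\bar W$. ∎

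**Conventions for the constructions.** Instances are pairs $x=(b,c)\in\mathbb V\times\mathbb V$. Models are pairs $W=(U,V)$, with $Wx=Ub+Vc$. A *point* consists of an instance, a positive weight, a posterior and a mechanism.

Once all posteriors agree with some $W^*$, we turn a finite list of points into a distribution in three steps:

1. Normalize the weights. This multiplies $F$ by a positive constant.
2. Merge equal instances by averaging their mechanisms. This leaves $F$ unchanged.
3. Replace $x$ by $\lambda x$ and $W^*$ by $W^*/\lambda$. This replaces $F(W)$ by $\lambda F(\lambda W)$.

For small $\lambda$, the last step gives $\|x\|\le1$. It dilates the shell in (4), so it also gives the inclusion required in Lemma 2 whenever $|\bar W|<r$.

The *force* of a list $(b_i,c_i,m_i,\eta_i,C_i)$ is the operator $\sum_im_i\,g(b_i;\eta_i,C_i)c_i^\top$. Its *curvature* is the quadratic form
$$Q(V)=\sum_im_i\big\langle Vc_i,\;H_0^{-1}Dg(b_i;\eta_i,C_i)Vc_i\big\rangle .$$
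A *trap* is a list with zero force and positive definite curvature.

**Lemma 3.** *Fix a trap, an identifiable mechanism $C_0$, and a neighborhood $\mathcal N$ of $\bar W=(I,0)$. Let $(v_l)$ be an orthonormal basis of $\mathbb V$. Add the instances $(\delta v_l,0)$, each with weight $\mu$, posterior $\sigma(\delta v_l)$ and mechanism $C_0$. If $\delta$ is small and then $\mu$ is large, the field of the enlarged list satisfies (4) for some inner product, with $r=2|\bar W|$ and $\{|W-\bar W|\le2\kappa\}\subset\mathcal N$.*

*Proof.* Put $\langle X,Y\rangle_0=\operatorname{tr}(X^\top H_0^{-1}Y)$. The added points contribute only to the $U$-component of the field. Write their contribution as $\mu S(U)$, and note that each of its terms vanishes at $U=I$.

By (2), the operator
$$H_0^{-1}Dg(0;\sigma(0),C_0)=\sum_s\frac{C_0(s)}{|s|}\bar{\mathbf 1}_s\bar{\mathbf 1}_s^\top$$
is positive definite. By continuity of $Dg$, for small $\delta$ there is $\lambda_1>0$ such that
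$$\langle U-I,S(U)\rangle_0\ge\lambda_1|U-I|_0^2\quad\text{for }|U-I|_0\le2|I|_0.$$
Zero force and positive curvature give $\lambda_2,r>0$ such that the $V$-component of the field satisfies
$$\langle V,F_V(I,V)\rangle_0\ge\lambda_2|V|_0^2\quad\text{for }|V|_0\le r.$$

Set $\theta=r^2/(4|I|_0^2)$ and $|W|^2=\theta|U|_0^2+|V|_0^2$. Then $|\bar W|=r/2$, and both estimates apply on the ball $|W-\bar W|\le r$. The field of the trap is bounded and Lipschitz on this ball. Hence, for a constant $A$ independent of $\mu$,
$$\begin{aligned}\langle W-\bar W,F(W)\rangle&\ge\mu\theta\lambda_1|U-I|_0^2-A|U-I|_0+\lambda_2|V|_0^2\\&\ge\lambda_2|W-\bar W|^2-\frac{A^2}{2\mu\theta\lambda_1},\end{aligned}$$
where the last line holds when $\mu\lambda_1\ge2\lambda_2$. Choose $\kappa$ small and then $\mu$ large. ∎

### A.2 Proof of Theorem 1

In case (a), $H=\lambda\Sigma$. By identifiability, (2) is then symmetric and positive definite at every instance. Since the instances span $\mathbb R^d$, so is $J$.

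For (b), let $\mathcal K$ be the convex cone generated by the operators $T_j(a)cc^\top$, where $j\in\mathcal Y$ and $a,c\in\mathbb V$.

*Step 1: $\mathcal K$ contains every operator on $\mathbb V$.* Suppose not. Then $\mathcal K$ lies in a closed half-space, so there is $G\ne0$ with $\operatorname{tr}(GX)\ge0$ for all $X\in\mathcal K$. By (3),
$$\langle c,GH(a)\bar e_j\rangle\,\langle c,\Sigma(a)\bar e_j\rangle\ge0\quad\text{for all }a,c,j.$$
Thus $GH(a)\bar e_j$ is a multiple of $\Sigma(a)\bar e_j$. Every $\bar e_j$ is then an eigenvector of $\Sigma(a)^{-1}GH(a)$, so $GH(a)$ is a scalar multiple of $\Sigma(a)$. The scalar is nonzero because $G\ne0$.

Taking $a=0$ shows that $G$ is symmetric and invertible. Since $H(a)$ is symmetric, $G^{-1}$ commutes with every $\Sigma(a)$. It therefore commutes with their limits $\frac14(e_i-e_j)(e_i-e_j)^\top$, and every $e_i-e_j$ is an eigenvector of $G^{-1}$. The relation $(e_i-e_j)+(e_j-e_l)=e_i-e_l$ makes the eigenvalues equal. Hence $H(a)=\lambda(a)\Sigma(a)$ with $\lambda(a)>0$.

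Equation (1), with $C=C^{\rm id}$ and $\eta=e_y$, now gives $\nabla\mathcal L(f,y)=\lambda(f)(\sigma(f)-e_y)$. Therefore
$$\nabla\big(\mathcal L(f,i)-\mathcal L(f,j)\big)=\lambda(f)(e_j-e_i).$$
This difference of losses depends only on $f_i-f_j$, and hence so does $\lambda$. Being a function of $f_1-f_2$ alone and also of $f_1-f_3$ alone, $\lambda$ is constant. So $\mathcal L$ has the form in (a), a contradiction.

*Step 2: a negative determinant.* For a finite family $(j_i,a_i,c_i)$ with weights $m=(m_i)$, define the operator
$$J_m:\;V\mapsto\sum_im_iT_{j_i}(a_i)Vc_ic_i^\top.$$
Each summand has rank one as an operator in $V$. Thus $\det J_m$ is affine in each $m_i$ separately, and in particular it is a harmonic polynomial.

Start with all triples $(j,0,v_l)$, with unit weights, where $(v_l)$ is an orthonormal basis of $\mathbb V$. They give the invertible operator $V\mapsto\frac K{K-1}H_0V$. By Step 1, we can append finitely many triples with positive weights so that $J_m(I)=0$.

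For the enlarged family, $\det J_m$ is a nonzero harmonic polynomial that vanishes at a point of the open positive orthant. By the minimum principle, it is negative at some positive $m$. Fix this $m$.

*Step 3: a linear problem.* Let $W^*=(I,0)$. Use the instances $(a_i,c_i)$ with weights $m_i$ and mechanisms $C^{j_i}$. Add the instances $(v_l,0)$ with weight $\mu$ and any identifiable mechanism. In the coordinates $(U,V)$,
$$J=\begin{pmatrix}\mu S+*&*\\ *&J_m\end{pmatrix},$$
where the starred blocks do not depend on $\mu$. The operator $S$ is block diagonal with blocks of the form (2), so $\det S>0$. As $\mu\to\infty$,
$$\mu^{-(K-1)^2}\det(J-z)\longrightarrow\det S\cdot\det(J_m-z)\tag{5}$$
locally uniformly in $z\in\mathbb C$. Hence $\det J<0$ for large $\mu$. Finally, mix each $C^{j_i}$ with a sufficiently small proportion of $C^{\rm id}$. This makes it identifiable and preserves the sign of $\det J$. ∎

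### A.3 Proof of Corollary 1

Since $\det(PJ)<0$, the operator $PJ$ has a negative real eigenvalue.

We use the center-stable manifold theorem (Shub, 1987, Theorem III.7) in the following form. Suppose the derivative of a $C^1$ local diffeomorphism at a fixed point has an eigenvalue of modulus greater than one. Then the points whose forward orbits stay in a small neighborhood of the fixed point lie on a $C^1$ submanifold of positive codimension.

Apply this to the time-one map of the flow. Every initial point attracted to $W^*$ lies in a preimage of this null set under an integer-time map. These maps are local diffeomorphisms, which proves (a).

For (b), let $\bar H$ be the Hessian of the supervised risk at $W^*$. It is positive definite. By properness, it is also the Hessian of the weighted risk with confidences frozen at $W^*$.

Suppose the confidences are computed at $W^*+E$. To first order, the displacement $D_i$ after $i$ steps of size $\alpha$ satisfies $D_{i+1}=D_i-\alpha(JE+\bar HD_i)$, with $D_0=0$. The iteration thus has derivative $I-PJ$, where
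$$P=\alpha\sum_{i<k}(I-\alpha\bar H)^i.$$
This operator is positive definite for $\alpha<1/\|\bar H\|$. For exact local minimization, the implicit function theorem gives the same formula with $P=\bar H^{-1}$. In both cases, $I-PJ$ has an eigenvalue greater than one. ∎

### A.4 Proof of Theorem 2

Let $\mathcal O_y\subset\mathbb V$ be the open cone of vectors whose unique largest coordinate is $y$. Call a point *admissible* if $c\in\mathcal O_y$ and $\eta=e_y$ for some $y$, and its mechanism is $C$ in case (a) or some $C^j$ in case (b). We first build a trap from admissible points.

In case (a), put $\pi_{yj}=\sum_{s\ni y,\,s\not\ni j}C(s)$ for $j\ne y$. Both $\pi_{yj}$ and $\pi_{jy}$ equal $1-\sum_{s\ni y,j}C(s)$. They are positive, since otherwise $e_y-e_j$ would be orthogonal to every $\bar{\mathbf 1}_s$ with $C(s)>0$. Also, by (1),
$$g(b;e_y,C)=q-\sum_{s\ni y}C(s)q_{|s},\qquad q=\sigma(b).\tag{6}$$

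*Step 1: every operator is the force of an admissible list.* These forces form a convex cone. If it is not the whole space, there is $G\ne0$ such that
$$\langle g,Gc\rangle\le0\tag{7}$$
at every admissible point. By continuity, (7) also holds for $c$ in the closure of $\mathcal O_y$. In particular, it holds for $c=-\bar e_l$ and every $y\ne l$.

In case (a), let $b_j-b_y\to\infty$ while $b_y$ exceeds all remaining coordinates by a diverging amount. Then (6) tends to $\pi_{yj}(e_j-e_y)$, so $(Gc)_j\le(Gc)_y$. Taking $c=-\bar e_l$ and varying $y\ne l$ shows that $G\bar e_l$ is a nonnegative multiple of $\bar e_l$. Hence $G=\lambda I$ with $\lambda>0$.

Since $C\ne C^{\rm id}$ and $\mathcal Y\notin\mathcal S$, some set of positive weight contains two classes $i,j$ and omits a class $l$. Take $y=i$. Let $b_l-b_j\to\infty$ while $b_j$ exceeds all remaining coordinates by a diverging amount. Then
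$$g_j\longrightarrow-\sum_{s\ni i,j,\;s\not\ni l}C(s)<0.$$
With $c=-\bar e_j$, we eventually have $\langle g,Gc\rangle=-\lambda g_j>0$, contradicting (7).

In case (b), take $b=0$, the mechanism $C^j$, and $c=-\bar e_l$ with $l\ne j$. Apply (7) once with $y=j$ and once with $y\notin\{j,l\}$. By (3), the two vectors $g$ are multiples of $H_0\bar e_j$ with opposite signs. So $\langle H_0\bar e_j,G\bar e_l\rangle=0$ for all $l\ne j$. These $\bar e_l$ span $\mathbb V$, so $G^\top H_0\bar e_j=0$ for every $j$. Hence $G=0$, a contradiction.

*Step 2: some admissible list has positive definite curvature.* In case (a), $H_0=I/K$. The derivative of (6) is the covariance matrix of $q$ minus the weighted average of the covariance matrices of the $q_{|s}$. For $j\ne1$, put $b^j=t(\bar e_1+\bar e_j)$. As $t\to\infty$,
$$Dg(b^j;e_1,C)\longrightarrow\tfrac14\pi_{1j}(e_1-e_j)(e_1-e_j)^\top.$$
The sum over $j\ne1$ is therefore positive definite for large $t$. Pair every $b^j$ with every $c$ in a basis of $\mathbb V$ contained in $\mathcal O_1$, with unit weights.

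In case (b), choose for each $j$ a basis of $\mathbb V$ in $\mathcal O_j$ whose vectors have distinct coordinates. For each basis vector $c$, use $(0,c)$ with weight $1/K$ and $(0,-c)$ with weight $1-1/K$, both with mechanism $C^j$. The first has label $j$, and the second has a different label.

By (3), $g$ is an affine function of $\eta_j$ alone. The weighted derivatives of the two points therefore sum to $T_j(0)$, and the pair contributes $\frac K{K-1}\langle\bar e_j,Vc\rangle^2$ to the curvature. The sum of these contributions is positive definite.

*Step 3: a trap.* Take the list from Step 2. By Step 1, we can append a second admissible list with the opposite force. In the second list, replace each $(c_i,m_i)$ by $(\tau c_i,m_i/\tau)$. This preserves admissibility and force, and multiplies that list's curvature by $\tau$. For small $\tau>0$, the combined list is a trap.

*Step 4: a linear problem with large error.* Let $\mathcal N$ be the set of models whose unique top score at $(\bar e_1,\bar e_2)$ belongs to class 1. It is a neighborhood of $(I,0)$. Apply Lemma 3 with $C_0=C$ in case (a) and $C_0=C^{\rm id}$ in case (b).

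Inequality (4) is strict on a compact set, so it survives small uniform changes of the field. We make three such changes, in order.

1. Add the instance $x_0=\rho(\bar e_1,\bar e_2)$, with mechanism $C_0$ and a fraction $1-\varepsilon/2$ of the total weight. Its contribution to the field is $O(\rho)$, uniformly over its posterior. Fix a small $\rho>0$.
2. Let $W^*=(I,\Lambda I)$, and give every instance the posterior $\sigma(b+\Lambda c)$. The points added by Lemma 3 have $c=0$ and are unchanged. As $\Lambda\to\infty$, the posteriors of the trap points converge to their previous values, and the posterior at $x_0$ converges to $e_2$. Fix $\Lambda$ so large that (4) holds and $p(2\mid x_0)\ge1-\varepsilon/2$.
3. In case (b), mix each $C^j$ with a small proportion of $C^{\rm id}$.

The result is a linear problem with Bayes error at most $\varepsilon$. By Lemma 2, PPL settles in $\mathcal N$. Every model in $\mathcal N$ predicts class 1 at $x_0$, so its error is at least $(1-\varepsilon/2)^2\ge1-\varepsilon$. ∎

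### A.5 Proof of Theorem 3

For cross-entropy, $g=q-\bar r$ is the gradient of
$$\ell(f)=-\sum_sC(s)\eta(s)\log q(s).$$
Let $\eta=\sigma(a)$, and put $\Psi=\langle f-a,g(f;\eta,C)\rangle$. Then $\langle W-W^*,F(W)\rangle=\mathbb E\Psi$ in the Frobenius inner product.

**Lemma 4.** *Write $C=(1-\beta)C^{\rm id}+\beta C'$, where $C'$ is a mechanism. For each $s$, put $t=q(s)/\eta(s)$, $p=\eta_{|s}$ and $r=q_{|s}$. Then $\Psi=\sum_sC'(s)\eta(s)\psi_s$, where*
$$\psi_s=(1-t)\log\frac1t+(1-\beta)\,\mathrm{KL}(p\|r)-(\beta-t)\,\mathrm{KL}(r\|p).\tag{8}$$

*Proof.* The coordinates of $g$ sum to zero, so $\Psi=\sum_j(\bar r_j-q_j)\log(\eta_j/q_j)$. Using $\sum_{s\ni j}C'(s)=1$, we obtain
$$\Psi=\sum_sC'(s)\eta(s)\sum_{j\in s}\big[(1-\beta)p_j+(\beta-t)r_j\big]\Big(\log\frac1t+\log\frac{p_j}{r_j}\Big).$$
The inner sum equals (8). ∎

The classes $\mathcal P(\beta,B)$ increase with $B$, so we may assume equality in the hypothesis of each part. All $o(1)$ terms refer to $\beta\to0$ with $K$ and $\varepsilon$ fixed.

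**Part (a).** If $t\ge\beta$, then $\psi_s\ge0$, with equality only when $q$ and $\eta$ agree on $s$.

Suppose instead that $t=\beta\tau$ with $\tau<1$. Define
$$E=\{j\in s:p_j\ge e^{-\sqrt B}\},\qquad z=r(E),\qquad z'=(1-B^{-1/2})z,\qquad\lambda=1-Ke^{-\sqrt B}.$$
Then $p(E)\ge\lambda>1/2$ for small $\beta$. Since $p_j\ge e^{-B}$ for all $j\in s$,
$$\mathrm{KL}(r\|p)\le\sum_{j\in s}r_j\log(1/p_j)\le B(1-z').$$
Data processing with the event $E$ gives
$$\mathrm{KL}(p\|r)\ge\lambda\log(1/z)-\zeta,$$
where $\zeta=o(1)$ is the binary entropy of $\lambda$.

Put $w=L-\zeta$ and $N=w+\log(1/\tau)+\lambda\log(1/z)$. By (8),
$$\psi_s\ge(1-\beta)N-\beta B(1-\tau)(1-z').$$
We have $N\ge w>0$, and $\log(1/u)+vu\ge1+\log v$ for all $u,v>0$. Therefore
$$\begin{aligned}\frac N{(1-\tau)(1-z')}&\ge N+w(\tau+z')\\&\ge w+1+\log w+\lambda\big(1+\log(w(1-B^{-1/2}))\big)\\&=L+2\log L+2-o(1),\end{aligned}$$
uniformly in $\tau$ and $z$. Since $\beta L\to0$, it follows that $\psi_s>0$ for small $\beta$.

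Thus $\Psi>0$ whenever $f\ne a$. The instances span $\mathbb R^d$, so $\langle W-W^*,F(W)\rangle>0$ for all $W\ne W^*$. Lemma 2 applies with $\bar W=W^*$, a large outer radius, and arbitrarily small $\kappa$.

**Part (b).**

*Step 1: a point with $\Psi<0$.* Let $C'$ give weight one to $s=\{1,2\}$ and to its complement. Choose
$$\eta(s)=1/L,\qquad\eta_2=e^{-B},\qquad t=\beta/L,\qquad r=(1/L,\,1-1/L).$$
Let both $\eta$ and $q$ be conditionally uniform on the complement of $s$. For small $\beta$, every $\eta_j$ is at least $e^{-B}$.

The complement contributes at most $\eta(s)\log\frac1{1-\eta(s)}=o(\eta(s))$ to $\Psi$. On $s$, we have
$$\mathrm{KL}(p\|r)\le\log L,\qquad\mathrm{KL}(r\|p)\ge(1-1/L)(B-\log L)-\log2.$$
Hence
$$\psi_s\le L+2\log L-(1-1/L)^2\beta B+o(1)=-\varepsilon+o(1),$$
and $\Psi<0$ for small $\beta$.

*Step 2: positive curvature along the ray.* Let $\phi(\theta)=\ell(a+\theta(f-a))$. Then $\phi'(1)=\Psi<0$. Also $\phi(\theta)\to\infty$ as $\theta\to\infty$, because $\ell\ge-(1-\beta)\sum_j\eta_j\log q_j$.

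Apply the mean value theorem to $\phi'$ between $1$ and its next zero. This gives $\theta>1$ with $\phi'(\theta)<0<\phi''(\theta)$. For $b=a+\theta(f-a)$ and $c=a-b$,
$$\langle g(b;\eta,C),c\rangle>0,\qquad\langle c,Dg(b;\eta,C)c\rangle>0.\tag{9}$$

*Step 3: a trap.* Let $W^*=(I,I)$, so that an instance $(b,c)$ has posterior $\sigma(b+c)$. The *orbit* of a point consists of its $K!$ images under permutations of the classes, with the mechanism permuted as well. An operator on $\mathbb V$ that commutes with all permutations is scalar. Taking traces, an orbit with unit weights has force
$$\frac{K!}{K-1}\langle g,c\rangle I.$$

Begin with the orbit of the point in (9). Its force is a positive multiple of $I$, and its curvature $Q_1$ satisfies $Q_1(I)>0$.

Next, choose a basis of $\{v\in\mathbb V:v_1=v_2\}$ whose vectors satisfy $v_1=v_2>v_l$ for all $l\ge3$. For each basis vector $v$, add the orbit of $(\Lambda v,-\Lambda v)$, with weight $\nu/\Lambda^2$ and mechanism $C^{\rm id}$. These points have uniform posteriors, and $Dg=\Sigma$ at each of them. As $\Lambda\to\infty$, their force tends to zero and their curvature tends to $\nu Q_2$, where
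$$Q_2(V)=\frac K4\sum_{\pi}\sum_v\langle\pi(e_1-e_2),V\pi v\rangle^2$$
and $\pi$ ranges over the permutations.

If $Q_2(V)=0$, then $V$ preserves every hyperplane $\{v_i=v_j\}$. It then preserves every line $\mathbb R\bar e_l$, so it is scalar. Thus $Q_1$ is positive on the nonzero kernel of the nonnegative form $Q_2$. By compactness of the unit sphere, $Q_1+\nu Q_2$ is positive definite for large $\nu$. Fix such a $\nu$. Then fix $\Lambda$ so large that the total curvature is positive definite and the total force is still a positive multiple of $I$.

Finally, add the orbit of $x_0=(\bar e_1,\bar e_2-\bar e_1)$, with mechanism $C^{\rm id}$. Its curvature is nonnegative. Its force is a negative multiple of $I$, because
$$\langle\sigma(\bar e_1)-\sigma(\bar e_2),\;\bar e_2-\bar e_1\rangle<0.$$
Choose its weight so that the total force vanishes. The list is now a trap.

*Step 4: conclusion.* Apply Lemma 3 with $C_0=C^{\rm id}$, and let $\mathcal N$ be the set of models whose unique top score at $x_0$ belongs to class 1. For small $\beta$, all posteriors in the enlarged list are at least $e^{-B}$, so the problem lies in $\mathcal P(\beta,B)$. By Lemma 2, PPL settles in $\mathcal N$. The instance $x_0$ has positive mass and its unique Bayes label is 2, which gives the required $\Delta>0$. ∎

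### A.6 Proof of Theorem 4

In the notation of Lemma 4, put $d_s=\log(1/t)-1+t+\mathrm{KL}(p\|r)\ge0$. Then
$$\sum_sC'(s)\eta(s)d_s=\sum_j\Big(\eta_j\log\frac{\eta_j}{q_j}-\eta_j+q_j\Big)=\mathrm{KL}(\eta\|q).$$

If $t\ge\beta$, the inequality $t\log t\ge t-1$ gives $\psi_s\ge(1-\beta)d_s$. If $t<\beta$, then $\mathrm{KL}(r\|p)\le B\le(B/L)\log(1/t)$, which gives $\psi_s\ge\omega d_s$. Hence
$$\langle W-W^*,F(W)\rangle\ge\omega\big(R(W)-R(W^*)\big).$$

Each stochastic gradient $(q-q_{|s})x^\top$ has conditional mean $F(W_i)$ and squared norm at most 2. With $\alpha=\Gamma/\sqrt{2n}$, we obtain
$$\mathbb E\|W_{i+1}-W^*\|_F^2\le\mathbb E\|W_i-W^*\|_F^2-2\alpha\omega\,\mathbb E[R(W_i)-R(W^*)]+2\alpha^2.$$
Summing over $i$ and using the convexity of $R$ gives
$$\omega\,\mathbb E[R(\widehat W)-R(W^*)]\le\frac{\Gamma^2}{2\alpha n}+\alpha=\Gamma\sqrt{\frac2n}.$$
This proves the theorem. ∎

### A.7 Proof of Proposition 1

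For the squared loss, $H=2\Sigma^2$. Let $\eta=\sigma(a)$, $T=Dg(a;\eta,C)$ and $c=\Sigma(a)^{-1}u$, where $u\in\mathbb V$. By (2) and the identity $\sum_sC(s)u(s)=0$,
$$\langle c,Tc\rangle=2\sum_sC(s)u(s)\langle u,\eta_{|s}\rangle.$$
Take $\eta_j\propto\delta^j$ and let $\delta\to0$ with $u$ fixed. The right side tends to a positive multiple of
$$\Phi(u)=\sum_{s:\,C(s)>0}u(s)\,u_{\min s}.$$

For CL, $\Phi(u)=u_1(u_1-u_2)$. This is negative at $u=(1,2,-3,0,\dots,0)$.

For PCPL, write $\sum_{j\ge i}u_j=2^{i/2}z_i$, so that $z_1=z_{K+1}=0$. The full set may be included in the sum because $u(\mathcal Y)=0$. Grouping the sets by their least element gives
$$\Phi(u)=\sum_i2^{K-i}u_i\Big(u_i+\frac12\sum_{j>i}u_j\Big)=2^K\Big(2\sum_iz_i^2-\frac3{\sqrt2}\sum_iz_iz_{i+1}\Big).$$
For $z_i=\sin(\pi(i-1)/K)$, we have $\sum_iz_iz_{i+1}=\cos(\pi/K)\sum_iz_i^2$. Thus $\Phi(u)<0$ when $\cos(\pi/K)>2\sqrt2/3$, which holds for $K\ge10$.

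In both cases, there are $a$ and $c$ with $\langle c,Tc\rangle<0$. Repeat Step 3 of Section A.2 with the orbit of $(a,c)$, unit weights, and the mechanism $C$ at every instance. The lower right block of $J$ then satisfies
$$J_m(I)=\frac{K!}{K-1}\langle c,Tc\rangle I,$$
so it has a negative eigenvalue. By (5) and Hurwitz's theorem on zeros of locally uniform limits, $J$ has an eigenvalue with negative real part for large $\mu$. ∎
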